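# Dimension Detection in Time Polynomial in the Dimension and the Normalized Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M\subset\mathbb R^d$ be a compact smooth manifold without boundary, whose dimension $m$ is unknown and whose reach is at least a known value $\tau$. Let $N$ be the volume of $M$ divided by that of an $m$-sphere of radius $\tau$. Suppose that $P$ consists of at least $(2mN)^C$ independent, uniform, noise-free samples of $M$, where $C$ is an absolute constant. We prove that $m$ can be computed exactly in $O(d|P|)$ time with probability at least $1-|P|^{-1/8}$. Thus time polynomial in $d$, $m$ and $N$ suffices, even when no two samples are within distance $\tau$ of each other. Every algorithm needs $\Omega(m+\sqrt N)$ samples on this class. For each fixed $\alpha>0$, we also obtain a polynomial-time test that, with high probability, accepts all points of $M$ and rejects all points farther than $\alpha\tau$ from $M$.

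## 1 Introduction.

Data with thousands of coordinates are often modeled as samples of a manifold $M\subset\mathbb R^d$ with far fewer degrees of freedom. Methods that reconstruct or parametrize $M$ usually take its dimension $m$ as input, so $m$ has to be found first. Since $m$ itself may be large, one would like to find it at a cost that is not exponential in $m$.

In statistics and machine learning, the dimension is commonly estimated from near-neighbor distances [19] or from local covariance matrices. Kim et al. [17] bounded the minimax error probability. Finite-sample guarantees are known for estimators based on Wasserstein distances [4], local PCA [20] and counts of close pairs [15]. Little et al. [21] showed that about $m\log m$ points in a neighborhood suffice, under hypotheses on the spectrum of its covariance matrix.

In computational geometry, Dey et al. [11] detected the dimension from Voronoi cells in time exponential in $d$. Given a suitable neighborhood, the algorithm of Giesen and Wagner [14] takes $d2^{O(m^7\log m)}$ time and that of Cheng et al. [9] takes $d2^{O(m)}$ time. Homology gives another route [10, 22]. Cheng and Chiu [8] used slivers to obtain a nearly linear running time on a Poisson sample of intensity $2^{\Theta(m^5)}$. In their experiments, however, 500 points were enough for the 9-sphere.

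The general guarantees above work at scales below the reach $\tau$. On every $m$-manifold, a uniform sample needs $2^{\Omega(m)}$ points before any two of them are likely to be that close (Lemma 5.1). We show that this barrier is not inherent in the problem. Define the *normalized volume*
$$N=\frac{\mathrm{vol}(M)}{\tau^m\,\mathrm{vol}(S^m)}.$$
It is always at least 1 [16]. Given $\tau$ and at least $(2mN)^C$ uniform noise-free samples, our algorithm finds $m$ in linear time with high probability (Theorem 5.1). A polynomial dependence on $m$ and $N$ is necessary when $M$ is allowed to be disconnected (Appendix). The analysis also gives a polynomial-time membership test for a set within Hausdorff distance $\alpha\tau$ of $M$, for any fixed $\alpha$ (Theorem 6.1).

The difficult case is $\ln N\ll m$. We prove that the points at geodesic distance $\pi\tau/2$ from any $p\in M$ then lie mostly near a round sphere of radius $\tau$. Its center is far from $M$, but such a center can be found by averaging samples. In a suitably weighted ball near it, the covariance matrix has $m+1$ eigenvalues of order $\tau^2/m$, and all the others are much smaller. The averaging is a form of mean shift [13], the centers resemble the poles of Amenta and Bern [2], and weighted local PCA appears in [24].

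We know of no earlier algorithm for this class that runs in time polynomial in $d$, $m$ and $N$. For example, if $X$ is a fixed $j$-manifold of reach at least 1, then $S^{m-j}\times X$ has $N=\Theta(m^{j/2})$. Our cost on it is polynomial in $m$, whereas the guarantees above are at least exponential. On the other hand, we need $\tau$ as input, which [8] does not. Our exponent $C$ is very large, and for small fixed $m$ the bound in [15] depends less on the volume.

## 2 Notation.

Throughout, $M\subset\mathbb R^d$ is a compact smooth manifold without boundary, possibly disconnected, of dimension $m\ge1$. We scale so that $\tau=1$. The points of $P$ are independent with law $\mu$, the uniform probability measure on $M$. Time counts real arithmetic operations, comparisons and evaluations of elementary functions.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $B(y,r)$ for a closed Euclidean ball. The $i$-th largest eigenvalue of a symmetric matrix is $\lambda_i$, with $\lambda_i=0$ for $i>d$.

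For $x\in M$, let $T_x$ be the linear tangent space, $S_x$ its unit sphere, and $\Pi_x$ the orthogonal projection onto $T_x$. Put $\Pi_x^\perp=I-\Pi_x$. The geodesic distance is $d_M$, and $\nabla$ denotes differentiation on $M$. The second fundamental form is $\mathrm{II}$. For $u\in\mathbb R^d$, the operator $A_u$ on $T_x$ is defined by $\langle A_uv,w\rangle=\langle \mathrm{II}(v,w),u\rangle$.

For a probability measure $\nu$ on $M$ with mean $z$, define
$$\mathrm{Var}(\nu)=E_\nu\|x-z\|^2,\qquad \bar\Pi(\nu)=E_\nu\Pi_x,\qquad \mathrm{Ent}(\nu)=E_\nu\ln\frac{d\nu}{d\mu}.$$
Entropy relative to another measure $\gamma$ is $\mathrm{Ent}(\nu|\gamma)$. We use the *entropy inequality*: if $\nu(\Omega)=1$, then $E_\nu f\le \mathrm{Ent}(\nu)+\ln\int_\Omega e^f d\mu$. The distance $W_2(\nu,\nu')$ is the least value of $(E\|x-x'\|^2)^{1/2}$ over couplings of $\nu$ and $\nu'$. Constants in $O(\cdot)$ are absolute.

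## 3 Reach and curvature.

We collect the known results that we use.

**THEOREM 3.1.** ([1, 5, 12, 22]) *Suppose that $M$ has reach at least 1.*

(i) *For $p,x\in M$, $\|\Pi_p^\perp(x-p)\|\le\|x-p\|^2/2$. In particular, an open ball of radius at most 1 tangent to $M$ avoids $M$.*

(ii) *$\|A_u\|\le\|u\|$, the sectional curvatures lie in $[-2,1]$, and the injectivity radius is at least $\pi$.*

(iii) *If $p,x\in M$ and $\|x-p\|<2$, then $d_M(p,x)\le2\arcsin(\|x-p\|/2)$. The intersection of $M$ with an open ball of radius at most 1 is geodesically convex.*

By (ii), a parallel unit vector field along a unit-speed geodesic turns in $\mathbb R^d$ at speed at most 1. So the largest angle between $T_p$ and $T_x$ is at most $d_M(p,x)$, and
$$\|\Pi_p-\Pi_x\|\le2\|p-x\|,\qquad \|\bar\Pi(\nu)-\bar\Pi(\nu')\|\le 2W_2(\nu,\nu').\tag{3.1}$$
We also use the Rauch, Hessian and volume comparison theorems [7]. In particular, the volume density in geodesic polar coordinates $(t,\theta)$, divided by $\sin^{m-1}t$, is at least 1 and nondecreasing for $0<t<\pi$.

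The next result contains the weighted Bochner–Reilly formulas and the HWI inequality of Otto and Villani.

**THEOREM 3.2.** ([3, 18, 23], [25, Chapter 30]) *Let $\Omega\subset M$ be open and geodesically convex with smooth boundary. Let $\gamma$ be the probability measure on $\Omega$ proportional to $e^{-U}\mu$, where $U$ is smooth on $M$. Put $\mathrm{Ric}_\gamma=\mathrm{Ric}+\nabla^2U$.*

(i) *Let $\Lambda$ be the first positive Neumann eigenvalue of $-\Delta+\nabla U\cdot\nabla$, with eigenfunction $f$. Every smooth $g$ has variance at most $E_\gamma\|\nabla g\|^2/\Lambda$, and*
$$\Lambda E_\gamma\|\nabla f\|^2\ge E_\gamma\big[\|\nabla^2f\|_F^2+\mathrm{Ric}_\gamma(\nabla f,\nabla f)\big].$$

(ii) *If $\xi$ is a smooth vector field with compact support in $\Omega$, then*
$$E_\gamma(\mathrm{div}\,\xi-\langle\nabla U,\xi\rangle)^2\le E_\gamma\big[\|\nabla\xi\|_F^2+\mathrm{Ric}_\gamma(\xi,\xi)\big].$$

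(iii) *Suppose that $\mathrm{Ric}_\gamma\ge-K$ with $K\ge 0$, and that $\Omega$ has geodesic diameter $D$. If $\varphi$ is Lipschitz and $E_\gamma\varphi^2=1$, then*
$$\mathrm{Ent}(\varphi^2\gamma|\gamma)\le2D(E_\gamma\|\nabla\varphi\|^2)^{1/2}+KD^2/2.$$

**THEOREM 3.3.** ([3, 23]) *Let $m\ge3$ and let $\theta$ be uniform on $S^{m-1}$. A smooth vector-valued function $Y(\theta)$ has variance at most $E\|DY\|_F^2/(m-1)$. A law on $S^{m-1}$ with entropy $K$ relative to that of $\theta$ can be coupled to $\theta$ with mean squared spherical distance at most $2K/(m-2)$.*

## 4 Basic algorithm.

A *work zone* is a triple $(y,r,b)$ with $y\in\mathbb R^d$, $0<r\le1$ and $b>0$. It determines
$$\psi(x)=r^2-\|x-y\|^2,\qquad \Omega=\{x\in M:\psi(x)>0\},\qquad Z=\int_\Omega e^{b\psi}d\mu .$$
The *weight* of $x$ is $e^{b\psi(x)}$ if $x\in\Omega$, and zero otherwise. When $Z>0$, let $\gamma$ be the probability measure $Z^{-1}e^{b\psi}\mu$ on $\Omega$, and let $\Sigma$ be its covariance matrix.

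The algorithm uses positive absolute constants $\kappa,\varepsilon_0,\sigma_0,r_0,c_1,K_0,\dots,K_3$, which are fixed in the analysis. Put $L=\kappa\ln|P|$ and $k=\lfloor|P|^{1/3}\rfloor$. A *batch* consists of $k$ points of $P$ that have not been used before. The algorithm aborts if a quantity is undefined, a search fails, or the points run out.

DIMENSION($P$)

1. Take a point $p\in P$. Let $r$ be the distance from $p$ to its $\lceil\sqrt k\rceil$-th nearest neighbor in a batch. Set $b=\dfrac{3\ln k}{-2\ln(r^2-r^4/4)}$ and $\varepsilon=\sqrt{2L/b}$.
2. If $\varepsilon>\varepsilon_0$, return RANK($p,r_0,K_0L$).
3. Otherwise, set $y=$ CENTER($p,b,\varepsilon$) and return RANK($y,1,b$) $-\,1$.

CENTER($p,b,\varepsilon$)

1. Let $y$ be the average of the points of a batch that lie in $B(p,\sqrt2)$. Set $\sigma=\sigma_0$.
2. While $\sigma\ge K_2\varepsilon$, replace $y$ by the average of the points of a batch that lie in $B(y,\sqrt{1+K_1\sigma^2})$, and then halve $\sigma$.
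3. Repeat the following at most $|P|^{1/10}$ times.
   - (a) Take an unused point $x$. Skip (b) if $\|x-y\|>3$.
   - (b) Set $y'=y+K_3\sigma(x-y)$. If the average weight of a batch in the work zone $(y',1,b)$ is at least $2b$, return $y'$.

RANK($y,r,b$)

1. Weight a batch according to $(y,r,b)$ and normalize the weights to sum to 1.
2. Return the number of eigenvalues of the weighted covariance matrix that exceed $c_1/(2b)$.

Step 1 of DIMENSION estimates $m$ within a factor of two. Step 2 handles samples dense enough to populate a small ball around $p$. For sparser samples, CENTER first moves to distance about 1 from $M$, where a nearly unit ball holds many samples close to its boundary. It then steps slightly toward $M$, so that the weight concentrates in the interior of the unit ball. The piece of $M$ seen from there is curved like a sphere and spans one extra direction, which is why 1 is subtracted.

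**LEMMA 4.1.** DIMENSION *runs in $O(d|P|)$ time.*

*Proof.* Outside RANK, each point is used at most once, at cost $O(d)$. The nonzero eigenvalues in RANK are those of a $k\times k$ Gram matrix, which takes $O(dk^2)$ time to form. By Sylvester's law of inertia, symmetric elimination counts the eigenvalues above a threshold in $O(k^3)$ time. $\square$

## 5 Analysis.

Until Section 5.6, $\varepsilon$ is any positive number with
$$m\varepsilon^2\ge\ln(2mN).$$
Except in Lemmas 5.1, 5.3 and 5.8, we assume that $\varepsilon$ and any parameters named $\delta$ or $\sigma$ are below a small absolute constant. Then $m$ is large and $1/m\le\varepsilon^2$. The symbol $o(1)$ denotes a quantity bounded by a universal function of these parameters that tends to zero with them. It is uniform in $M$, $m$ and $d$.

### 5.1 Technical results.

The lower bound in the first lemma extends an estimate used in [8, 14, 22] to radii up to $\sqrt2$.

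**LEMMA 5.1.** *For $p\in M$ and $0\le h\le1$,*
$$\frac{(1-h^2)^{m/2}}{4mN}\le\mu\big(B(p,\sqrt{2-2h})\big)\le(1-h^2)^{m/2}.$$
*Hence $t_p(x)=\max\{0,1-\|x-p\|^2/2\}$ satisfies $\int e^{mt_p^2/2}d\mu\le1+m/2$.*

*Proof.* Write $h=\cos t$. By Theorem 3.1(iii), the part of $M$ in the ball lies within geodesic distance $t$ of $p$. By volume comparison, its measure is at most
$$\int_0^t\sin^{m-1}s\,ds\Big/\int_0^\pi\sin^{m-1}s\,ds.$$
The substitution $\sin s=\sin t\sin s'$ bounds this ratio by $\sin^mt$.

For the lower bound we may assume $0<h<1$. The map $x\mapsto\Pi_p(x-p)$ is a local diffeomorphism on this part of $M$, because $t<\pi/2$. By Theorem 3.1(i), it sends the boundary outside the open disk of radius $\sin t$. Its image therefore meets that disk in a nonempty open and closed set, and so covers it. Projection does not increase volume, and the unit $m$-ball has volume at least $\mathrm{vol}(S^m)/(4m)$.

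The last claim follows by integrating the tail bound $\mu(t_p\ge h)\le e^{-mh^2/2}$ over $0<h\le1$. $\square$

**LEMMA 5.2.** *Let $n$ be a unit normal at $p$. Put $o=p+n$, $F=T_p+\mathbb Rn$, and $e(x)=\|x-o\|^2-1$ for $x\in M$.*

(i) *$e\ge0$ and $\|\nabla e\|=O(\sqrt e)$.*

(ii) *$\mathrm{dist}(x-o,F)^2\le3e(x)$.*

(iii) *Let $o+g(t)$ be a unit-speed geodesic of length at most 2 with $e\le\delta$ at both ends. Then $g(t)$ is $o(1)$-close in $C^1$ to $g(0)\cos t+g'(0)\sin t$.*

*Proof.* Theorem 3.1(i) gives $e\ge0$. The other claims in (i) and (ii) are immediate if $e(x)\ge1$, so assume $e(x)<1$.

Along a geodesic of length 1 from $x$, we have $e''\le7$. Hence $0\le e(x)-t\|\nabla e(x)\|+4t^2$ for $0\le t\le1$, which proves (i).

For (ii), let $\ell=\|x-p\|$, so that $\ell^2<6$. The component of $x-p$ along $n$ is $(\ell^2-e)/2$. By Theorem 3.1(i),
$$\mathrm{dist}(x-o,F)^2\le\ell^4/4-(\ell^2-e)^2/4\le\ell^2e/2.$$

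For (iii), the relations $e''=2+2\langle g,g''\rangle$ and $\|g''\|\le1$ give $\|g''+g\|^2\le e''+e$. In particular $e''\ge-\max e$, so $\max e\le\delta+\frac12\max e$. Integrating and using (i), we get $\int\|g''+g\|^2=O(\sqrt\delta)$. Variation of constants finishes the proof. $\square$

**LEMMA 5.3.** *For $p,q\in M$ and uniform $\theta\in S_q$, there is a linear isometry $\iota:T_q\to T_p$ with $E\|\iota\theta-\theta\|^2\le2E\,\mathrm{dist}(\theta,T_p)^2$.*

*Proof.* Match principal vectors, and use $2-2\cos\phi\le2\sin^2\phi$ for each principal angle $\phi$. $\square$

### 5.2 Equators.

For $\theta\in S_p$, put $\Phi_p(\theta)=\exp_p(\pi\theta/2)$. The *equator* $\nu_p$ is the law of $\Phi_p(\theta)$ for uniform $\theta$. Let $z_p$ be its mean.

To *thicken* the image under $\Phi_p$ of a law on $S_p$, we replace $\pi/2$ by an independent uniform number in $[\pi/2-1/m,\pi/2+1/m]$. This moves points by at most $1/m$. Suppose that the law has density $f$ relative to the uniform law. Since $\mathrm{vol}(S^m)\le\mathrm{vol}(S^{m-1})$ for large $m$, volume comparison shows that the thickened measure $\tilde\nu$ satisfies
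$$\frac{d\tilde\nu}{d\mu}\big(\exp_p(t\theta)\big)\le mNf(\theta).\tag{5.1}$$

The next lemma says that each equator is nearly a round unit sphere. It also says that every tangent direction at $p$ remains partly tangent along the equator.

**LEMMA 5.4.** *There is a unit normal $n_p$, continuous in $p$, with the following properties. Let $o_p,F_p,e_p$ be the objects that Lemma 5.2 associates with $n_p$, and let $\theta$ be uniform on $S_p$.*

(i) *The quantities $\|z_p-o_p\|^2$, $E\|\Phi_p(\theta)-o_p-\theta\|^2$ and $E_{\nu_p}e_p$ are all $O(\varepsilon^2)$.*

(ii) *$\bar\Pi(\nu_p)n_p=n_p+o(1)$. For every unit $v\in F_p$, $\langle\bar\Pi(\nu_p)v,v\rangle\ge c_0$, where $c_0=10^{-4}$.*

*Proof.* Write $\Phi=\Phi_p$. By the Rauch theorems, the singular values $s_1,\dots,s_{m-1}$ of $D\Phi$ lie in $[1,s^*]$, where $s^*=\sinh(\pi/\sqrt2)/\sqrt2=3.2216\ldots$. Since $(s^*-1)/\ln s^*<1.9$, the Jacobian $J=\prod s_i$ satisfies
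$$\sum(s_i-1)\le1.9\ln J.\tag{5.2}$$
Volume comparison on the shell $\pi/2\le d_M(p,\cdot)<\pi$ gives $EJ\le2N$. Thus $E\sum(s_i^2-1)=O(m\varepsilon^2)$, and Theorem 3.3 gives $\mathrm{Var}(\nu_p)\le1+O(\varepsilon^2)$.

At time $t$, the velocity of the geodesic with initial direction $\theta$ makes an angle at most $t$ with $\theta$. Together with Theorem 3.1(iii), this yields
$$\langle\Phi-p,\theta\rangle\ge1,\qquad\|\Pi_p^\perp(\Phi-p)\|\le1,\qquad\|\Phi-p\|^2\ge2.\tag{5.3}$$
Consequently,
$$E\|\Phi-z_p-\theta\|^2\le\mathrm{Var}(\nu_p)-1=O(\varepsilon^2),\qquad\|z_p-p\|^2\ge1-O(\varepsilon^2).\tag{5.4}$$

Fix a unit vector $v\in T_p$. Let $\omega$ be uniform on $S_p\cap v^\perp$, and put
$$\theta_t=tv+\sqrt{1-t^2}\,\omega,\qquad a(t)=E\langle\Phi(\theta_t)-p,v\rangle .$$
For $|t|\le1/2$, we have $|a'(t)|\le4E\|\Pi_{\Phi(\theta_t)}v\|\le4$.

The density of $\langle\theta,v\rangle$ at $t$ is at least $(1-t^2)^{m/2}$. So every subinterval of $[-1/2,1/2]$ of length $1/m$ contains a $t$ with $EJ(\theta_t)\le2mN(1-t^2)^{-m/2}$. Take such a $t$. The divergence theorem on $S_p\cap v^\perp$ and (5.2) give
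$$E\langle\Phi(\theta_t)-p,\omega\rangle=\frac{E\,\mathrm{div}_\omega\Phi(\theta_t)}{m-2}\le\sqrt{1-t^2}\Big(1+\frac{1.9\,E\ln J(\theta_t)}{m-2}\Big).$$
The factor in parentheses is at most $1+0.95t^2+O(\varepsilon^2+t^4)$. Substituting into the first inequality of (5.3), we obtain
$$t\,a(t)\ge0.05\,t^2-O(\varepsilon^2+t^4).\tag{5.5}$$
Since $a$ is bounded and Lipschitz and $1/m\le\varepsilon^2$, (5.5) holds for all $|t|\le1/2$.

A uniform $\theta$ can be coupled to $\theta_0$ at mean distance $O(\varepsilon)$. Taking $t=\pm\varepsilon$ in (5.5) gives $a(0)=O(\varepsilon)$, and hence $\langle z_p-p,v\rangle=O(\varepsilon)$. As $v$ was arbitrary, $\|\Pi_p(z_p-p)\|=O(\varepsilon)$. By (5.3) and (5.4), $\Pi_p^\perp(z_p-p)$ has length $1-O(\varepsilon^2)$. Let $n_p$ be its direction. Part (i) now follows from (5.4).

Taking $t=\pm\sqrt\varepsilon$ in (5.5) shows that the mean slope of $a$ between these two values is at least $0.05-o(1)$. By (3.1) and the bound on $a'$, that slope is at most $4\langle\bar\Pi(\nu_p)v,v\rangle^{1/2}+o(1)$. Therefore $\langle\bar\Pi(\nu_p)v,v\rangle\ge80^{-2}-o(1)$.

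Finally, $e_p(\Phi(\theta))\le\varepsilon$ with probability $1-o(1)$. In that event, Lemma 5.2(iii) shows that the geodesic arrives at $\Phi(\theta)$ with velocity $n_p+o(1)$. So $\bar\Pi(\nu_p)n_p=n_p+o(1)$, and the lower bound extends from $T_p$ to $F_p$. $\square$

We call the points $o_p$ *centers*.

### 5.3 Comparing equators.

A point of $M$ that nearly touches the unit ball around a center has nearly that center as its own.

**LEMMA 5.5.** *If $e_q(p)\le\delta$, then $\|o_p-o_q\|=o(1)$.*

*Proof.* Let $x=\Phi_q(\theta)$ with $\theta$ uniform. By Lemma 5.4(i), with probability $1-o(1)$ we have
$$x-o_q=\theta+o(1),\qquad e_q(x)=o(1),\qquad \langle\theta,p-o_q\rangle=o(1).$$
Then $\|x-p\|=\sqrt2+o(1)$, so $x=\exp_p(t\theta')$ for some $\theta'\in S_p$ and $0\le t\le2$. Lemma 5.2(iii) gives
$$\theta=(p-o_q)\cos t+\theta'\sin t+o(1).$$
By Lemma 5.2(i), $\langle\theta',p-o_q\rangle=o(1)$. Taking inner products with $p-o_q$, we find $t=\pi/2+o(1)$, and then $\theta'=\theta+o(1)$.

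Lemma 5.3 now provides an isometry $\iota$ with $E\|\iota\theta-\theta\|^2=o(1)$. The map $\Phi_p$ is 4-Lipschitz in the spherical metric, and all distances involved are bounded. Hence $E\|\Phi_p(\iota\theta)-x\|=o(1)$, and so $z_p=z_q+o(1)$. $\square$

Next, we show that every measure of small entropy is close to a mixture of equators.

**LEMMA 5.6.** *Let $\mathrm{Ent}(\nu)<\infty$. There is a random pair $(q,\theta)$ with $\theta\in S_q$ such that $x=\Phi_q(\theta)$ has law $\nu$, and the law of $\theta$ given $q$ has expected entropy at most $\mathrm{Ent}(\nu)$ relative to the uniform law. There is also a random point $x'$, with law $\nu_q$ given $q$, such that $E\|x-x'\|^2=O(\mathrm{Ent}(\nu)/m)$.*

*Proof.* The geodesic flow preserves the Liouville probability measure on the unit tangent bundle. Under that measure, $\Phi_q(\theta)$ therefore has law $\mu$. Give $(q,\theta)$ the density $(d\nu/d\mu)(\Phi_q(\theta))$ relative to it. Then $x$ has law $\nu$, and the pair has relative entropy $\mathrm{Ent}(\nu)$. The chain rule gives the first claim. Theorem 3.3, applied conditionally on $q$, gives the second. $\square$

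**LEMMA 5.7.** *Let $\sigma\ge\varepsilon$ and $y\in\mathbb R^d$. Suppose that $\mathrm{Ent}(\nu)\le m\sigma^2$ and $E_\nu\|x-y\|^2\le1+\sigma^2$. Then some center lies within $O(\sigma)$ of $y$. Moreover, for every $p\in M$,*
$$W_2(\nu,\nu_p)=O(\sigma+\|y-o_p\|).$$

*Proof.* First take any $p,q\in M$ and put $D=\|o_p-o_q\|+\varepsilon$. Lemma 5.4(i) gives $E_{\nu_q}e_p=O(D^2)$. By Lemmas 5.2(ii) and 5.4(i), a uniform $\theta\in S_q$ has $E\,\mathrm{dist}(\theta,F_p)^2=O(D^2)$. The same holds with $T_p$ in place of $F_p$, because $E\langle\theta,n_p\rangle^2\le1/m$. Coupling $\Phi_q(\theta)$ with $\Phi_p(\iota\theta)$ by Lemma 5.3, we get
$$W_2(\nu_q,\nu_p)=O(\|o_p-o_q\|+\varepsilon).\tag{5.6}$$

Now take $q,x,x'$ from Lemma 5.6 and put $R^2=E\|o_q-y\|^2$. The vector $E[x\mid q]-o_q$ has mean squared length $O(\sigma^2)$. Since $\|x-o_q\|\ge1$,
$$1+\sigma^2\ge E\|x-y\|^2\ge1+R^2+2E\langle x-o_q,o_q-y\rangle\ge1+R^2-O(\sigma R).$$
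Thus $R=O(\sigma)$, which proves the first claim. For the second, pass from $x$ to $x'$ and apply (5.6) conditionally on $q$. $\square$

### 5.4 Work zones.

Consider a work zone with $Z>0$. By Theorem 3.1(iii), $\Omega$ is geodesically convex with geodesic diameter at most $\pi$. Its boundary is smooth, since a tangency there would make $\Omega$ empty by Theorem 3.1(i). So Theorem 3.2 applies, with
$$\mathrm{Ric}_\gamma=\mathrm{Ric}+2b(I-A_{y-x}),\qquad 0\preceq I-A_{y-x}\preceq2I .$$
We first bound variances from below by a Cramér–Rao argument.

**LEMMA 5.8.** *There is an absolute constant $c_1>0$ with the following property. Suppose that $Z\ge b\ge m$ and that $b$ exceeds a sufficiently large absolute constant. If a unit vector $u$ satisfies $\langle\bar\Pi(\gamma)u,u\rangle\ge c_0/2$, then $\langle\Sigma u,u\rangle\ge c_1/b$.*

*Proof.* Let $g(x)=\langle u,x\rangle$, so that $\nabla g=\Pi_xu$ and $\|\nabla^2g\|_F^2\le m$. Choose a smooth cutoff $\chi\in[0,1]$ that vanishes where $b\psi\le1/2$, equals 1 where $b\psi\ge1$, and has $\|\nabla\chi\|=O(b)$. We have $\gamma(b\psi\le1)\le3/Z\le3/b$, so $E_\gamma\|\nabla\chi\|^2=O(b)$.

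Apply Theorem 3.2(ii) to $\xi=\chi\nabla g$. Its right side is $O(b)$. Integration by parts and the Cauchy–Schwarz inequality give
$$c_0/2-3/b\le E_\gamma\langle\xi,\nabla g\rangle\le O(\sqrt b)\,\langle\Sigma u,u\rangle^{1/2}.\qquad\square$$

Call a work zone $(y,1,b)$ *$\delta$-good* if $m\le b\le2m$, $Z\ge b$, and $\|y-o_p\|\le\delta$ for some $p$. In such a zone, $\psi\le2\delta$ and $e_p\le3\delta$ on $\bar\Omega$. Lemma 5.5 gives $o_x=y+o(1)$ for all $x\in\bar\Omega$. Hence
$$d\gamma/d\mu\le e^{4m\delta},\qquad y-x=n_x+o(1)\quad\text{on }\bar\Omega.\tag{5.7}$$
Define the *defect*
$$\eta(x)=\tfrac1m\,\mathrm{tr}(I-A_{y-x})\in[0,2].$$
It is small where $M$ bends toward $y$ like a unit sphere in almost all directions. Elsewhere $\mathrm{Ric}_\gamma$ may be negative, but that set is too small to harm the spectral gap. We prove this by a Jacobian argument in the style of Cabré [6].

**LEMMA 5.9.** *In a $\delta$-good work zone, $E_\nu\eta=o(1)$ for every $\nu$ on $\Omega$ with $\mathrm{Ent}(\nu)=O(m)$. Moreover, $\Lambda\ge m/2$.*

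*Proof.* Let $G(x)=\|x-y\|^2/2$, so that $\nabla^2G=I-A_{y-x}$. Let $K=1/\sup_\Omega\|\nabla G\|$. By (5.7), $1/K=o(1)$. Define $\Psi(x)=\exp_x(K\nabla G(x))$ on $\Omega$.

If $\Psi(x)=q$, then $x$ is a critical point of $KG+d_M(\cdot,q)^2/2$ in the geodesically convex set $\Omega\cap\{d_M(\cdot,q)\le1\}$. On this set, the Hessian of that function is at least $K\nabla^2G+(\cot1)I\succ0$. So $\Psi$ is injective.

Differentiating the critical point equation shows that $D\Psi$ is this Hessian followed by $D\exp_x$. The latter has determinant at least $(\sin 1)^m$. The eigenvalues of $\nabla^2G$ lie in $[0,2]$, so concavity of the logarithm gives
$$|\det D\Psi|\ge(\cos1)^m\det(I+K\nabla^2G)\ge2^{-m}K^{m\eta/2}.$$
Hence $\int_\Omega K^{m\eta/2}d\mu\le2^m$. The entropy inequality gives $E_\nu\eta=O(1/\ln K)$, which is the first claim.

We now bound $\mathrm{Ric}_\gamma$. Let $v$ be a unit tangent vector, and put $a=\langle A_{y-x}v,v\rangle\in[-1,1]$. Let $H=\frac1m\mathrm{tr}\,\mathrm{II}$. Then $\|H\|\le1$ and $\langle H,y-x\rangle=1-\eta$, so $\|H-(y-x)\|^2\le2\eta$. For a unit tangent vector $w\perp v$, apply the bound on $\mathrm{II}$ to $(v\pm w)/\sqrt2$. The parallelogram law gives
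$$\|\mathrm{II}(v,w)\|^2\le1-\tfrac14\|\mathrm{II}(v,v)+\mathrm{II}(w,w)\|^2 .$$
Sum the Gauss equation over an orthonormal basis containing $v$. By convexity of the squared norm,
$$\mathrm{Ric}(v,v)\ge m\Big(\langle\mathrm{II}(v,v),H\rangle-1+\tfrac14\|\mathrm{II}(v,v)+H\|^2\Big)-1 .$$
The bracket is at least $a-1+(1+a)^2/4-O(\sqrt\eta)$. Add $2b(1-a)\ge2m(1-a)$ and use $1-a+(1+a)^2/4\ge1$. This gives
$$\mathrm{Ric}_\gamma(v,v)\ge m-1-O(m\sqrt\eta).$$

Suppose that $\Lambda\le m$. Take $f$ from Theorem 3.2(i), scaled so that $\varphi=\|\nabla f\|$ has $E_\gamma\varphi^2=1$. Put $\nu=\varphi^2\gamma$. Since $\|\nabla\varphi\|\le\|\nabla^2f\|_F$ almost everywhere,
$$\Lambda\ge E_\gamma\|\nabla\varphi\|^2+m-1-O(m)E_\nu\sqrt\eta.\tag{5.8}$$
In particular, $E_\gamma\|\nabla\varphi\|^2=O(m)$. As $\mathrm{Ric}_\gamma\ge-2m$, Theorem 3.2(iii) and (5.7) give $\mathrm{Ent}(\nu)=O(m)$. By the first claim, $E_\nu\sqrt\eta=o(1)$. Now (5.8) gives $\Lambda\ge m/2$. $\square$

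The next lemma produces the exact integer that RANK reads off.

**LEMMA 5.10.** *In a $\delta$-good work zone,*
$$\lambda_{m+1}(\Sigma)\ge c_1/b,\qquad\lambda_{m+2}(\bar\Pi(\gamma))=o(1),\qquad\lambda_{m+2}(\Sigma)=o(1/b).$$

*Proof.* For $x\in\bar\Omega$, put $V_x=T_x+\mathbb R(y-x)$, a space of dimension $m+1$. By (5.7) and Lemma 5.7, $W_2(\gamma,\nu_x)=o(1)$. Then Lemma 5.4(ii), (3.1) and (5.7) give
$$\langle\bar\Pi(\gamma)v,v\rangle\ge c_0/2\quad\text{for all }x\in\bar\Omega\text{ and all unit }v\in V_x.\tag{5.9}$$
Lemma 5.8 now proves the first claim. Lemma 5.9 gives $\Sigma\preceq(2/m)\bar\Pi(\gamma)$, so the third claim follows from the second.

For the second, let $\zeta=\min\{\lambda_{m+2}(\bar\Pi(\gamma)),c_0/4\}$ and assume $\zeta>0$. Let $Y$ be the span of the eigenvectors of $\bar\Pi(\gamma)$ with eigenvalue at least $\zeta$. Let $\Pi_Y$ be the projection onto $Y$. By (5.9),
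$$\|\Pi_Yv\|^2\ge(c_0/4)\|v\|^2\quad\text{for }v\in V_x.\tag{5.10}$$
So $Y\cap V_x^\perp$, which is the orthogonal complement of $\Pi_YV_x$ in $Y$, has constant dimension $j=\dim Y-m-1\ge1$. Let $Q_x$ be the projection onto it. We show that $Q_x$ is nearly constant.

Let $u(x)$ be a local unit section of this bundle. Since $u\perp y-x$, we have $\|A_{y-x}\pm tA_u\|\le1+t^2$ for $t>0$. Thus $\pm tA_u\preceq(1+t^2)I-A_{y-x}$. The absolute eigenvalues of $A_u$ therefore sum to at most $m(t+\eta/t)$, and each is at most 1. Optimizing over $t$ gives
$$\|A_u\|_F^2\le2m\sqrt\eta.\tag{5.11}$$

For $w,w'\in T_x$, the Euclidean derivative $D_wu$ lies in $Y$ and satisfies
$$\langle D_wu,w'\rangle=-\langle A_uw,w'\rangle,\qquad\langle D_wu,y-x\rangle=\langle u,w\rangle=0 .$$
By (5.7), $|\langle D_wu,v\rangle|\le2\|A_uw\|\|v\|$ for all $v\in V_x$. Write $(I-Q_x)D_wu=\Pi_Yv$ with $v\in V_x$. Then $\|\Pi_Yv\|^2=\langle D_wu,v\rangle$, and (5.10) yields
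$$\|(I-Q_x)D_wu\|=O(\|A_uw\|).$$

For a local orthonormal frame $u_1,\dots,u_j$ of the bundle, $\|D_wQ\|_F^2=2\sum_i\|(I-Q)D_wu_i\|^2$. Sum this over an orthonormal basis of $T_x$ and apply (5.11). The squared gradients of the entries of $Q$ have total $O(jm\sqrt\eta)$. By Lemma 5.9, the matrix $\bar Q=E_\gamma Q_x$ satisfies
$$j-\|\bar Q\|_F^2=E_\gamma\|Q_x-\bar Q\|_F^2=o(j).$$
Since $\bar Q\succeq0$ and $\mathrm{tr}\,\bar Q=j$, some unit $u\in Y$ has $\langle\bar Qu,u\rangle\ge1-o(1)$. Finally, $\Pi_x+Q_x\preceq I$, so $\zeta\le\langle\bar\Pi(\gamma)u,u\rangle=o(1)$. $\square$

### 5.5 Locating a center.

We analyze CENTER starting from its last step.

**LEMMA 5.11.** *There is an absolute constant $K_3$ with the following property. Let $m\le b\le2m$, $\sigma\ge\varepsilon$ and $\|y-o_p\|\le\sigma$. With probability at least $1/(m^2N)$, a point $x$ with law $\mu$ satisfies $\|x-y\|\le3$, and the work zone $(y+K_3\sigma(x-y),1,b)$ has $Z\ge3b$.*

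*Proof.* Put $h=K_3\sigma$. Choose $\theta,\theta'\in S_p$ uniformly, conditioned on $\langle\theta,\theta'\rangle\ge h$. Each is uniform, and the conditional mean of either given the other is $h'$ times the other, for some $h'\ge h$. Let $x=\Phi_p(\theta)$, $x'=\Phi_p(\theta')$ and $y'=y+h(x-y)$.

By Lemma 5.4(i), $E\langle x-o_p,x'-o_p\rangle\ge h(1-O(\varepsilon))-O(\varepsilon^2)$. Expanding
$$x'-y'=(x'-o_p)-h(x-o_p)-(1-h)(y-o_p)$$
gives $E\|x'-y'\|^2\le1-h^2(1-O(\varepsilon))+O(\sigma^2)$. This is at most $1-0.9h^2$ for large $K_3$. Let $\psi$ belong to the zone $(y',1,b)$. As $\psi\le1$, we have $E[\psi(x')\mid\theta]\ge0.8h^2$ with probability at least $0.1h^2\ge1/m$.

Fix such a $\theta$. Thicken both $x$ and $x'$, which changes $\psi(x')$ by $O(1/m)$. The cap on which $\theta'$ is uniform has measure $\Omega(m^{-1}e^{-0.6mh^2})$. By (5.1) and Jensen's inequality,
$$Z+1\ge\int_Me^{b\psi}d\mu=\Omega\big(e^{0.2mh^2}/(m^2N)\big).$$
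For large $K_3$, this exceeds $6m+1$. The thickened points $x$ obtained in this way have $\mu$-measure at least $1/(m^2N)$ by (5.1). They lie within $\pi/2+1+o(1)<3$ of $y$. $\square$

Averaging could stall if $y$ were surrounded by a ring of centers with no center near its middle. The next lemma excludes this.

**LEMMA 5.12.** *Let $0\le h\le\sigma$ and $\sigma\ge\varepsilon$. Suppose that $\mathrm{Ent}(\nu)\le mh^2/2$ and $\mathrm{Var}(\nu)\le1+\sigma^2$. Let $z$ be the mean of $\nu$, and let $p\in M$ be nearest to $z$. Then $z=o_p-sn_p+w$, where*
$$\|w\|\le o(\sigma)+O(\varepsilon),\qquad-\sigma^2\le s\le h+O(\varepsilon+\sigma^2).$$

*Proof.* By Lemma 5.11, there is an $O(\varepsilon)$-good work zone centered within $O(\varepsilon)$ of $o_p$. Its measure is $o(1)$-close to $\nu_p$ in $W_2$ by Lemma 5.7. Thus Lemma 5.10 and (3.1) give $\lambda_{m+2}(\bar\Pi(\nu_p))=o(1)$.

Let $Y$ be the span of the top $m+1$ eigenvectors of $\bar\Pi(\nu_p)$. Lemma 5.4(ii) gives $\mathrm{dist}(n_p,Y)=o(1)$. It also shows that the largest principal angle between $Y$ and $F_p$, which have equal dimension, has squared cosine at least $c_0/2$. Hence
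$$\mathrm{dist}(w,Y)^2\ge(c_0/2)\|w\|^2\quad\text{for }w\perp F_p.\tag{5.12}$$

The vector $z-p$ is normal at $p$, so $z=o_p-sn_p+w$ for some $s$ and some $w\perp F_p$. Put $\rho=\|z-o_p\|$. By Lemma 5.7, some center $o_q$ lies within $O(\sigma)$ of $z$. Also $\|z-p\|^2\le\mathrm{Var}(\nu)\le1+\sigma^2$. So $e_q(p)=O(\sigma)$, and Lemma 5.5 gives $\rho=o(1)$.

By Lemma 5.7, we can couple $x\sim\nu$ and $x'\sim\nu_p$ with $E\|x-x'\|^2=O((\sigma+\rho)^2)$. For a unit vector $u\perp Y$, Theorem 3.1(i) gives
$$|\langle u,z-z_p\rangle|\le E\big[\|\Pi_{x'}u\|\,\|x-x'\|\big]+\tfrac12E\|x-x'\|^2=o(\sigma+\rho).$$
Together with (5.12), this proves $\|w\|\le o(\sigma+\rho)+O(\varepsilon)$.

Lemma 5.1 and the entropy inequality give $E_\nu t_p^2\le h^2+2\varepsilon^2$. Since $\|z-p\|^2=E_\nu\|x-p\|^2-\mathrm{Var}(\nu)$, we obtain
$$1-2h-4\varepsilon-\sigma^2\le\|z-p\|^2=1-2s+\rho^2\le1+\sigma^2 .$$
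Thus $-\sigma^2\le s\le h+2\varepsilon+\sigma^2+\rho^2$. It follows that $\rho\le|s|+\|w\|\le O(\sigma)+o(\rho)$. Hence $\rho=O(\sigma)$, and both claims follow. $\square$

**LEMMA 5.13.** (i) *For $p\in M$, the mean of $\mu$ conditioned on $B(p,\sqrt2)$ is $o_p+o(1)$.*

(ii) *There are absolute constants $K_1,K_2\ge2$ and $\sigma_0>0$ with the following property. Suppose that $K_2\varepsilon\le\sigma\le\sigma_0$ and that $y$ is within $\sigma$ of a center. Then $B=B(y,\sqrt{1+K_1\sigma^2})$ has $\mu(B)\ge1/(2mN)$, and the mean of $\mu$ conditioned on $B$ is within $\sigma/2-\varepsilon$ of a center.*

*Proof.* In (i), the conditioned measure has entropy $O(m\varepsilon^2)$ by Lemma 5.1. Take $q,x,x'$ from Lemma 5.6. Then $\|o_q-p\|\le4$ always, and $E\|x'-p\|^2\le2+O(\varepsilon)$. Lemma 5.4(i) gives
$$E[\|x'-p\|^2\mid q]=2+e_q(p)+O(\varepsilon).$$
So the nonnegative variable $e_q(p)$ has mean $O(\varepsilon)$. Markov's inequality and Lemma 5.5 give $E\|o_q-o_p\|=o(1)$. Since $Ex=Eo_q+O(\varepsilon)$, (i) follows.

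In (ii), let $\|y-o_p\|\le\sigma$. By Lemma 5.4(i), $\big|\|x-y\|^2-1\big|$ has mean $O(\sigma^2)$ under the thickened equator of $p$. For large $K_1$, at least half of that measure lies in $B$, and (5.1) gives $\mu(B)\ge1/(2mN)$.

The conditioned measure therefore has entropy at most $m\varepsilon^2$ and variance at most $1+K_1\sigma^2$. Apply Lemma 5.12 with $h=\sqrt2\varepsilon$ and with $\sqrt{K_1}\sigma$ in place of $\sigma$. The mean is within $o(\sigma)+O(\varepsilon)$ of a center. This is at most $\sigma/2-\varepsilon$ for small $\sigma_0$ and large $K_2$. $\square$

### 5.6 Theoretical guarantees.

**THEOREM 5.1.** *There is an absolute constant $C$ with the following property. Let $M\subset\mathbb R^d$ be a compact smooth manifold without boundary, of dimension $m\ge1$ and reach at least $\tau$. Let $N=\mathrm{vol}(M)/(\tau^m\mathrm{vol}(S^m))$. Let $P$ consist of at least $(2mN)^C$ independent uniform samples of $M$. Given only $P$ and $\tau$,* DIMENSION *runs in $O(d|P|)$ time and returns $m$ with probability at least $1-|P|^{-1/8}$.*

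*Proof.* Lemma 4.1 gives the running time. The lemmas fix $c_1,K_1,K_2,K_3$ and $\sigma_0$. Put $r_0=\min\{1,\sqrt{c_1}\}/4$. We then choose $\varepsilon_0$ small, $K_0$ large and $\kappa$ small, in this order, and set $C=1/\kappa$. Thus $L\ge\ln(2mN)$, and $|P|\ge2^C$ is large. Constants in $O(L)$ below do not depend on $\kappa$.

Consider step 1 of DIMENSION. The distance from $p$ has no critical value in $(0,2)$ by Theorem 3.1(i), so its law has no atom there. By Lemma 5.1 and the Chernoff bound, $r<\sqrt2$ and $\mu(B(p,r))$ is within a factor 2 of $k^{-1/2}$, except with probability $e^{-\Omega(\sqrt k)}$. Lemma 5.1 then gives
$$-m\ln(r^2-r^4/4)=\ln k+O(L).$$
For small $\kappa$, it follows that $m\le b\le2m$ and $L\le m\varepsilon^2\le2L$.

Each later step uses batch averages of $f(x)$, $f(x)(x-y)$ or $f(x)(x-y)(x-y)^{\mathsf T}$. Here $f$ is the indicator of a ball or the weight of a work zone, and $y$ is its center. Assume for now that all these averages are within $e^{-C'L}$ of their expectations, for a sufficiently large absolute constant $C'$.

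*Case 1: $\varepsilon>\varepsilon_0$.* Then $m\le2L/\varepsilon_0^2$. Write $b'=K_0L$. For large $K_0$, we have $b'\ge4m$, and Lemma 5.1 shows that the zone $(p,r_0,b')$ has
$$Z\ge e^{3b'r_0^2/4}(r_0/3)^m/(4mN)\ge b'.$$
Also $\mathrm{Ric}_\gamma\ge-2m+2b'(1-r_0)\ge b'$, so $\Lambda\ge b'$. On $\Omega$, we have $\|\Pi_x-\Pi_p\|\le2r_0$. Apply Lemma 5.8 to vectors in $T_p$ and Theorem 3.2(i) to vectors in $T_p^\perp$. This gives
$$\lambda_m(\Sigma)\ge c_1/b',\qquad \lambda_{m+1}(\Sigma)\le4r_0^2/b'\le c_1/(4b').$$
Hence RANK returns $m$.

*Case 2: $\varepsilon\le\varepsilon_0$.* By Lemma 5.13(i), step 1 of CENTER puts $y$ within $\sigma_0$ of a center. By Lemma 5.13(ii), step 2 keeps $y$ within $\sigma$ of a center. Indeed, each ball has measure $e^{-O(L)}$, so its mean is estimated within $\varepsilon$. The loop ends after $O(\ln m)$ rounds, with $\varepsilon\le\sigma<K_2\varepsilon$.

By Lemma 5.11, each round of step 3 produces a zone with $Z\ge3b$ with probability at least $e^{-2L}$. So step 3 returns a point, except with probability at most $1/|P|$. Any zone it returns has $Z\ge b$ and is $O(\varepsilon)$-good. By Lemma 5.10, RANK returns $m+1$.

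It remains to justify the accuracy of the averages. We claim that $E_\mu f^2=e^{O(L)}$ at each step, provided the earlier steps were accurate. This is clear for indicators, and in Case 1 the weights are at most $e^{K_0L}$.

In Case 2, consider a nonempty zone $(y,1,b)$ that the algorithm tests. Let $q\in M$ be nearest to $y$, and write $\|y-q\|=1-s$. Then $0<s=O(\varepsilon)$, because $y$ is within $O(\varepsilon)$ of a center. Theorem 3.1(i) gives $\|x-y\|^2\ge(1-s)^2+s\|x-q\|^2$. So $\psi\le2st_q$, and
$$2b\psi\le mt_q^2/2+32ms^2 .$$
Lemma 5.1 now proves the claim.

Each batch is independent of the preceding computation. By Chebyshev's inequality in the Euclidean or Frobenius norm, it is inaccurate with probability at most $e^{O(L)}/k\le|P|^{-1/4}$. There are $O(|P|^{1/10})$ batches, so the points do not run out, and the total failure probability is below $|P|^{-1/8}$. $\square$

**Remark 1.** Conditioned on its size, a homogeneous Poisson sample is uniform. So the theorem also applies to the sampling model of [8] when $\tau$ is known.

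**Remark 2.** Uniformity is used in Lemma 5.6 and in the curvature computations. We make no claim for nonuniform or noisy samples.

## 6 Reconstruction.

A sample of polynomial size may leave most of $M$ at distance more than $\tau$ from $P$. Nevertheless, two range counts tell whether a query point is near $M$.

**THEOREM 6.1.** *For each $\alpha\in(0,1)$, there is a constant $C_\alpha$ with the following property. In the setting of Theorem 5.1, suppose that $|P|\ge\max\{(2mN)^{C_\alpha},d^2\}$. There is a test that uses only $P$, $\tau$ and $\alpha$ and takes $O(d|P|)$ time per query. With probability at least $1-2|P|^{-1/8}$, it accepts every point of $M$ and rejects every point farther than $\alpha\tau$ from $M$.*

*Proof.* Compute $m$ by Theorem 5.1. We choose a large $K$, a small $\varepsilon_1$ and a large $C_\alpha\ge C$, in this order and depending only on $\alpha$. Redefine
$$L=(\ln|P|)/C_\alpha,\qquad\varepsilon=\sqrt{L/m},\qquad h=K\varepsilon.$$
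Let $\hat\mu$ be the empirical measure of $P$. Balls in $\mathbb R^d$ have VC dimension $d+1$. So, with probability at least $1-|P|^{-1/8}$, $\hat\mu$ and $\mu$ differ by at most $|P|^{-1/5}$ on every ball. For large $C_\alpha$, this error is less than half of each threshold below.

If $\varepsilon>\varepsilon_1$, accept $y$ when $B(y,\alpha)$ contains a sample. For $y\in M$, this ball has measure at least $(\alpha/2)^m/(4mN)>|P|^{-1/5}$, so the test is correct.

If $\varepsilon\le\varepsilon_1$, put $B_1=B(y,\sqrt{2-2h})$ and $B_2=B(y,\sqrt{2-4\varepsilon})$. Accept $y$ when
$$\hat\mu(B_1)\ge\tfrac14e^{-L}(1-h^2)^{m/2}\qquad\text{and}\qquad\hat\mu(B_2)\le2e^{-2L}.$$
By Lemma 5.1, all points of $M$ are accepted. Conversely, suppose that $y$ is accepted. In the rest of the proof, $o(\cdot)$ refers to $h\to0$ and $K\to\infty$.

We have $\mu(B_2)<1/(2mN)$. By (5.1), $B_2$ contains less than half of each thickened equator. Lemma 5.4(i) therefore gives
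$$\|y-o_p\|^2\ge1-O(\varepsilon)=1-o(h)\quad\text{for all }p\in M.\tag{6.1}$$

Apply Lemma 5.6 to $\mu$ conditioned on $B_1$. For some $q$, there is a law on $S_q$ with entropy at most $(1+o(1))mh^2/2$ whose image under $\Phi_q$ lies in $B_1$. Let $\nu$ be the thickened image and $z$ its mean. By (5.1), $\mathrm{Ent}(\nu)\le(1+o(1))mh^2/2$.

Theorem 3.3 couples $\nu$ to $\nu_q$ with mean squared geodesic distance $O(h^2)$. By Lemma 5.2(i), $\sqrt{e_q}$ is $O(1)$-Lipschitz along $M$. Hence $E_\nu e_q=O(h^2)$ and $\|z-o_q\|=O(h)$, so $|\mathrm{Var}(\nu)-1|=O(h^2)$. As $\nu$ is supported within $1/m$ of $B_1$,
$$\|y-z\|^2=E_\nu\|x-y\|^2-\mathrm{Var}(\nu)\le1-2h+o(h).\tag{6.2}$$

Lemma 5.12 gives a point $p$ with $z=o_p-sn_p+o(h)$ and $-o(h)\le s\le h+o(h)$. Put $v=y-o_p$, so that $\|v\|\le1+O(h)$. Subtracting (6.1) from (6.2), we get
$$s\langle v,n_p\rangle\le-h+o(h).$$
This forces $s>0$ and $\langle v,n_p\rangle\le-1+o(1)$. Therefore $\|y-p\|=\|v+n_p\|=o(1)$, which is at most $\alpha$ for suitable $K$ and $\varepsilon_1$. $\square$

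## References

[1] E. Aamari, J. Kim, F. Chazal, B. Michel, A. Rinaldo and L. Wasserman. Estimating the reach of a manifold. *Electron. J. Stat.*, 13 (2019).

[2] N. Amenta and M. Bern. Surface reconstruction by Voronoi filtering. *Discr. Comput. Geom.*, 22 (1999).

[3] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[4] A. Block, Z. Jia, Y. Polyanskiy and A. Rakhlin. Intrinsic dimension estimation using Wasserstein distances. arXiv:2106.04018.

[5] J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.*, 3 (2019).

[6] X. Cabré. Nondivergent elliptic equations on manifolds with nonnegative curvature. *Comm. Pure Appl. Math.*, 50 (1997).

[7] I. Chavel. *Riemannian Geometry: A Modern Introduction*, 2nd edition. Cambridge University Press, 2006.

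[8] S.-W. Cheng and M.-K. Chiu. Dimension detection via slivers. *Proc. 20th Annu. ACM-SIAM Sympos. Discrete Alg.*, 2009.

[9] S.-W. Cheng, Y. Wang and Z. Wu. Provable dimension detection using principal component analysis. *Int'l. J. Comput. Geom. Appl.*, 18 (2008).

[10] T. K. Dey, F. Fan and Y. Wang. Dimension detection with local homology. arXiv:1405.3534.

[11] T. K. Dey, J. Giesen, S. Goswami and W. Zhao. Shape dimension and approximation from samples. *Discr. Comput. Geom.*, 29 (2003).

[12] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93 (1959).

[13] K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory*, 21 (1975).

[14] J. Giesen and U. Wagner. Shape dimension and intrinsic metric from samples of manifolds with high co-dimension. *Discr. Comput. Geom.*, 32 (2004).

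[15] L. Grillet and J. Souto. Effective estimation of the dimension of a manifold from random samples. arXiv:2209.01839.

[16] M. Iwen, B. Schmidt and A. Tavakoli. Characterizing unit spheres in Euclidean spaces via reach and volume. arXiv:2202.06161.

[17] J. Kim, A. Rinaldo and L. Wasserman. Minimax rates for estimating the dimension of a manifold. arXiv:1605.01011.

[18] A. V. Kolesnikov and E. Milman. Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary. *J. Geom. Anal.*, 27 (2017).

[19] E. Levina and P. J. Bickel. Maximum likelihood estimation of intrinsic dimension. *Advances in Neural Information Processing Systems 17*, 2005.

[20] U. Lim, H. Oberhauser and V. Nanda. Tangent space and dimension estimation with the Wasserstein distance. arXiv:2110.06357.

[21] A. V. Little, M. Maggioni and L. Rosasco. Multiscale geometric methods for data sets I: Multiscale SVD, noise and curvature. *Appl. Comput. Harmon. Anal.*, 43 (2017).

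[22] P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discr. Comput. Geom.*, 39 (2008).

[23] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173 (2000).

[24] A. Singer and H.-T. Wu. Vector diffusion maps and the connection Laplacian. *Comm. Pure Appl. Math.*, 65 (2012).

[25] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A Appendix

Let $d\ge m+2$. Suppose that an algorithm distinguishes dimension $m$ from dimension $m+1$ with probability at least $2/3$, on all manifolds in $\mathbb R^d$ with reach at least 1 and normalized volume at most $N$. We show by two standard arguments that it needs $\Omega(m+\sqrt N)$ samples.

First take a randomly rotated unit sphere of dimension $m$ or $m+1$, centered at the origin, and let $|P|\le m/2$. By rotation invariance, the Gram matrix of $P$ is a sufficient statistic. It is obtained by normalizing a Wishart matrix with $m+1$ or $m+2$ degrees of freedom. The two Bartlett decompositions differ only in $|P|$ independent chi-square variables, whose degrees of freedom differ by one and are at least $m/2$. The relative entropy between the two experiments is therefore $O(|P|/m)$. Pinsker's inequality forces $|P|=\Omega(m)$.

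Next take $\lfloor N\rfloor$ unit spheres of one of the two dimensions, with independent uniform centers in a cube. As the side of the cube grows, their union is a manifold of reach 1 with probability tending to 1. If $|P|\le\sqrt N/10$, the samples fall on different spheres with probability at least $0.99$. Conditioned on this event, their joint law approaches that of independent uniform points of the cube in total variation, in either dimension. Hence $|P|=\Omega(\sqrt N)$.
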